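# A SHORT PROOF OF THE RISK BOUNDS FOR VARIABLE SELECTION WITH A GIBBS POSTERIOR

Claude

*Autonomous unpublished manuscript*

Jiang and Tanner (2008) showed that a linear rule drawn from a Gibbs posterior with variable selection performs almost as well as the best sparse linear rule. Their theorem holds at every fixed temperature, needs no margin condition, and allows many more candidate variables than observations. We give a short proof with no uniform law of large numbers, covering argument, or estimate of prior tails or small balls. Within each model the posterior is a mixture of normal distributions with a common covariance matrix, so its density has a nonrandom upper bound. Such a bound allows the temperature to be changed within the proof, and Hoeffding's lemma for one pair of rules then suffices. The same method gives their result for general priors.

**1. Introduction.** We wish to predict a binary response $y$ from a vector $x\in\Re^K$ by a linear rule $I[x^T\beta>0]$. The data $D=(y^{(i)},x^{(i)})_1^n$ are $n$ independent copies of $(y,x)$, and $K=K_n$ may be much larger than $n$. Given a sample risk $R_n$, a prior $\pi$ and an inverse temperature $\psi>0$, the *Gibbs posterior* has density

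$$w(\beta)=e^{-n\psi R_n(\beta)}\Big/\int e^{-n\psi R_n}\,d\pi$$

with respect to $\pi$. We write $P_{\beta,D}$ and $E_{\beta,D}$ for probability and expectation when $D$ is sampled first and $\beta$ is then drawn from this posterior. The notation $a_n\prec b_n$ means $a_n/b_n\to0$.

Jiang and Tanner (2008), referred to below as JT, proved that under a variable selection prior the risk of this random $\beta$ is nearly as small as that of the best sparse rule. Their proof restricts $\beta$ to a bounded set and estimates the prior mass outside it. It controls $R_n$ uniformly on that set by a covering argument, and bounds the denominator of $w$ through the prior mass of a small ball.

*A problem with the usual short argument.* PAC-Bayesian inequalities avoid uniform convergence and need only some prior mass on good rules; see Zhang (2006b), Catoni (2007) and Alquier, Ridgway and Chopin (2016). For a general bounded loss, however, the standard bound contains a term proportional to $\psi$. One must then let $\psi\to0$, or else take $\psi$ small and add a margin or Bernstein-type condition, as in Syring and Martin (2023) and Wang and Yang (2026). The theorem of JT permits neither. In fact prior mass alone is insufficient at fixed $\psi$, as is shown by the following variant of examples in JT (Section 4.1) and Grünwald and Langford (2007).

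*An example.* Let $y=0$ and let $x$ be uniform on $K\succ n^2$ points. Put half of the prior on one rule whose error tends to $1/2-a$, where $0<\psi a<\log\cosh(\psi/2)$. Spread the other half uniformly over all $2^K$ rules. With probability tending to 1 the $x^{(i)}$ are distinct, and the posterior odds of the uniform component are $\exp\{n[\log\cosh(\psi/2)-\psi a+o(1)]\}$, which tends to infinity. That component guesses at random at every unobserved point, so the expected error tends to $1/2$.

We will use instead an upper bound on the posterior density itself. Our starting point is the identity

$$w(\beta)=w(\beta)^{1-\theta}\,w(b)^{\theta}\,e^{-\theta n\psi[R_n(\beta)-R_n(b)]},\tag{1}$$

which holds for any two rules $\beta,b$ and any $\theta\in(0,1)$. Once the first two factors on the right are replaced by nonrandom bounds, the data enter only at the inverse temperature $\theta\psi$, which we are free to choose.

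Section 2 states the resulting inequality and relates it to earlier work. Section 3 describes the risk functions and the prior, and Section 4 states the main result. Section 5 contains the proofs and the extension to general priors.

**2. Risk bounds from an envelope of the Gibbs posterior.** Call a nonrandom measurable function $W$, with values in $(0,\infty]$, an *envelope* if, with probability 1, $w(\beta)\le W(\beta)$ for all $\beta$. Write $\bar R(\beta)=E_DR_n(\beta)$. The following inequality is proved in Section 5.1.

PROPOSITION 1 (Envelope inequality). *Suppose that, for all $\beta$ and $b$, the difference $R_n(\beta)-R_n(b)$ is an average of $n$ independent terms in $[-L,L]$. Then for any envelope $W$, any nonrandom $b$ and any $\theta\in(0,1)$,*

$$E_{\beta,D}\,e^{\theta n\psi[\bar R(\beta)-\bar R(b)]}\le e^{n(\theta\psi L)^2/2}\;W(b)^\theta\int W^{1-\theta}\,d\pi .$$

The ingredients have several precedents. Fractional powers of the prior masses of the cells of a cover were used for likelihood-based posteriors by Walker (2004), Zhang (2006a, Corollary 3.3) and Jiang (2014). Our integral is an analog of their sums that requires no cover. For the smallest envelope, $\log\int W\,d\pi$ is the maximal leakage, which Esposito, Gastpar and Issa (2021) use to bound generalization error. Maurer (2025) treats low temperatures by bounding the Gibbs density at the sampled rule in terms of a data-dependent prior volume. Other general inequalities for Gibbs posteriors, aimed at nonadditive risks, are given by Li, Jiang and Tanner (2013).

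Our contribution is to combine (1) with an explicit envelope, given in Lemma 2. For that envelope $\int W\,d\pi$ is infinite, whereas $\int W^{1-\theta}d\pi$ is a finite sum of normal integrals.

**3. Variable selection with a Gibbs posterior.** The setting is that of JT. The parameter is $\beta=(\beta_1,\tilde\beta)\in\Omega_n=\{\pm1\}\times\Re^{K-1}$, and we split $x=(x_1,\tilde x)$ in the same way. We use $|\cdot|_p$ for the $\ell_p$ norm and $|\cdot|_0$ for the number of nonzero components.

3.1. *The risk functions.* Fix $\psi>0$, $q>0$ and $h\in(0,1)$. For $a,y\in\{0,1\}$ and $t\in[0,1]$, let

$$p_0=\frac{e^{\psi hq}-1}{e^{\psi q}-1},\qquad p_1=\frac{1-e^{-\psi hq}}{1-e^{-\psi q}},\qquad f_a(y)=p_a^y(1-p_a)^{1-y},$$

$$\ell(y,t)=-\psi^{-1}\log\{tf_1(y)+(1-t)f_0(y)\}.$$

With $\Phi$ the standard normal distribution function and $\sigma=\sigma_n>0$, the risk and the smoothed sample risk are

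$$R(\beta)=E\,\ell(y,I[x^T\beta>0]),\qquad R_n(\beta)=n^{-1}\sum_{i=1}^n\ell\big(y^{(i)},\Phi(x^{(i)T}\beta/\sigma)\big).$$

Since $p_0,p_1\in(0,1)$, the function $\ell(y,\cdot)$ is Lipschitz on $[0,1]$ with constant $L=1/\{\psi\min_{a,y}f_a(y)\}$. In particular, Proposition 1 applies with this $L$.

REMARK 1. This setting covers every data mining loss $\rho(y,a)$ with $\rho(0,0)<\rho(0,1)$ and $\rho(1,1)<\rho(1,0)$. Define $q$ and $h$ by $qh=\rho(0,1)-\rho(0,0)$ and $q(1-h)=\rho(1,0)-\rho(1,1)$. From $p_1=e^{\psi q(1-h)}p_0$ and $1-p_1=e^{-\psi qh}(1-p_0)$ we get

$$\ell(y,1)-\ell(y,0)=q(h-y)=\rho(y,1)-\rho(y,0).$$

Hence $E\rho(y,I[x^T\beta>0])$ differs from $R(\beta)$ by a constant, which cancels in all results below. Classification error is the case $q=2$, $h=1/2$.

3.2. *The prior (normal-binary).* Let $\gamma_j=I[\beta_j\ne0]$, so that $\gamma_1=1$. Under $\pi$, the indicators $\gamma_2,\ldots,\gamma_K$ are independent Bernoulli variables with mean $\lambda=\lambda_n$, conditioned on $|\gamma|_1\le d$. (JT write $\bar r_n$ for $d$.) Given $\gamma$, the sign $\beta_1$ is uniform on $\{\pm1\}$, and the vector $\tilde\beta_\gamma$ of the other selected coefficients is independently $N(0,V_\gamma)$.

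We call $\tau=(\beta_1,\gamma)$ the *model* of $\beta$, and $k=|\gamma|_1-1$ its dimension. The models with $k\le d-1$ are *admissible*. Their prior probabilities $\pi(\tau)$ are proportional to $\{\lambda/(1-\lambda)\}^k$.

**4. Results on risk performance: two scenarios.** Given a rate $\delta_n$, put

$$v_n=n\delta_n^2/(\log n)^2,\qquad \varepsilon_n=\delta_n/\sqrt{\log n}.$$

We use the conditions of JT and keep their labels.

- $0'$. $|x_j|\le1$ for all $j$.
- $0''$. Given $\tilde x$, the variable $x_1$ has a Lebesgue density bounded by a constant $S$.
- $1'$. $n^{-1/2}\log n\prec\delta_n\prec1$.
- $3'$. $n\prec K\prec n^\alpha$ for some $\alpha>1$.
- $(\sigma)$. $\sigma=O(\sqrt{\log n/n})$, and $\sigma^{-1}\prec n^{q''}$ for some $q''>1/2$.
- $(V)$. The eigenvalues of $V_\gamma$ and $V_\gamma^{-1}$ are at most a constant $B$.
- $(r_\delta)$. $M'v_n\le\lambda K\le d=\lfloor Mv_n\rfloor$ for some $M>1$ and $M'>0$.

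(JT phrase $(V)$ in terms of growing model size and apply it to every admissible $\gamma$ in the proof of their Lemma 8. We read it in the same way.)

Let $\tilde\beta_{(j)}$ be the component of $\tilde\beta$ that is $j$th largest in absolute value, and let $T(r)=\sum_{j>r}|\tilde\beta_{(j)}|$. For positive constants $C,C',C'',m,r_0$, the sparse subsets of $\Omega_n$ are

$$\begin{aligned}
H_1&=\Big\{\textstyle\sum_{j\le v_n}\tilde\beta_{(j)}^2\le C^2n\delta_n^2/\log n,\ \ T(v_n)\le C'\delta_n/\log n\Big\},\\
H_2&=\{|\tilde\beta|_\infty\le C\sqrt{\log n},\ \ T(v_n)\le C'\delta_n/\log n\},\\
H_3&=\{|\tilde\beta|_1\le C,\ \ T(v_n)\le C'\delta_n/\log n\},\\
H_b&=\{|\tilde\beta|_\infty\le C,\ \ |\tilde\beta|_0\le v_n\},\\
H_m&=\{|\tilde\beta|_1\le C,\ \ T(r)\le r^{-m}\text{ for all }r\ge r_0\},\\
H_E&=\{|\tilde\beta|_1\le C,\ \ T(r)\le e^{-C''r}\text{ for all }r\ge r_0\}.
\end{aligned}$$

We write $\inf R(H)$ for $\inf_{\beta\in H}R(\beta)$. In the terminology of JT, Scenario II compares the posterior with the sparse rules. Scenario I compares it with all linear rules, assuming that a best one is sparse.

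PROPOSITION 2 (Risk performance). *Fix any $\psi>0$ and assume $0'$, $0''$, $1'$, $3'$, $(\sigma)$, $(V)$ and $(r_\delta)$. Let $H$ be one of the following:*

- (a) *$H_1$, $H_2$, $H_3$ or $H_b$;*
- (b) *$H_E$, with $\delta_n=n^{-1/2}(\log n)^2$;*
- (c) *$H_m$, with $\delta_n=n^{-m/(2m+1)}(\log n)^2$.*

(i) *(Scenario* II*.) There is a constant $c$ such that, for all large $n$ and all $s>0$,*

$$E_{\beta,D}R-\inf R(H)\le c\varepsilon_n,\qquad P_{\beta,D}[R-\inf R(H)>c\varepsilon_n+s]\le e^{-n\psi\varepsilon_ns}.$$

(ii) *(Scenario* I*.) If $\inf R(\Omega_n)$ is attained in $H$, the same bounds hold with $\inf R(\Omega_n)$ in place of $\inf R(H)$.*

Taking $s=\varepsilon_n$ shows that the excess risk is at most $(c+1)\varepsilon_n\le(c+1)\delta_n$, both in expectation and with probability tending to 1. In (b) and (c), condition $1'$ holds automatically, and $\delta_n$ is of smaller order than $n^{-1/2+\xi}$ and $n^{-m/(2m+1)+\xi}$, respectively, for every $\xi>0$. Proposition 2 therefore contains Propositions 2, 3 and 5 of JT, with a factor $\sqrt{\log n}$ to spare.

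**5. Proofs and a result for more general priors.** Proposition 2 follows from Proposition 1 and two lemmas. The first bounds the errors due to smoothing and to dropping small coefficients. It merges two uses of condition $0''$ made by JT.

LEMMA 1. *Under $0'$ and $0''$, if $b,\beta\in\Omega_n$ and $b_1=\beta_1$, then*

$$|\bar R(b)-R(\beta)|\le LS(\sigma+|b-\beta|_1).$$

PROOF. Let $Z\sim N(0,1)$ be independent of $(y,x)$, so that $\Phi(x^Tb/\sigma)=E_ZI[x^Tb+\sigma Z>0]$. By the Lipschitz property of $\ell$, the left-hand side is at most $L$ times the probability that $I[x^Tb+\sigma Z>0]\ne I[x^T\beta>0]$. Given $(\tilde x,Z)$, this event confines $x_1$ to an interval of length $|\sigma Z+\tilde x^T(\tilde b-\tilde\beta)|\le\sigma|Z|+|b-\beta|_1$. Apply $0''$ and $E|Z|\le1$. $\square$

The second lemma supplies the envelope. It uses the latent normal variables of Albert and Chib (1993), which JT (Section 7) employ to simulate this posterior.

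LEMMA 2. *Assume $0'$ and $(V)$.*

(i) *The function*

$$W(\beta)=\pi(\tau)^{-1}(1+nB/\sigma^2)^{d/2}\exp\{\tilde\beta_\gamma^TV_\gamma^{-1}\tilde\beta_\gamma/2\},$$

*where $\tau$ is the model of $\beta$ and $W=\infty$ if $\tau$ is not admissible, is an envelope.*

(ii) *If $1/K\le\lambda\le1/2$, $|b|_0\le d$ and $\theta\in(0,1)$, then*

$$W(b)^\theta\int W^{1-\theta}d\pi\le\{K^4(1+nB/\sigma^2)/\theta\}^{d/2}\,e^{\theta B|\tilde b|_2^2/2}.$$

PROOF. For (i), fix the data and an admissible model $\tau$ of dimension $k$. If $k=0$, then $\pi(\tau)w(\beta)$ is a posterior probability and the bound is immediate. Let $k\ge1$ and $V=V_\gamma$, and write $\phi_\Sigma$ for the $N(0,\Sigma)$ density. For $u\in\Re^k$, let $\beta(u)$ have first component $\beta_1$, selected coefficients $u$ and zeros elsewhere. Put

$$g(u)=\pi(\tau)\,w(\beta(u))\,\phi_V(u).$$

Then $\int g$ is the posterior probability of $\tau$, so $\int g\le1$.

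With $t_i=x^{(i)T}\beta(u)$, the $i$th factor of $e^{-n\psi R_n(\beta(u))}$ is

$$\Phi(t_i/\sigma)f_1(y^{(i)})+\{1-\Phi(t_i/\sigma)\}f_0(y^{(i)})=\int f_{I[z_i>0]}(y^{(i)})\,\phi_{\sigma^2}(z_i-t_i)\,dz_i .$$

Let $X$ be the $n\times k$ matrix with rows $\tilde x_\gamma^{(i)T}$. Multiplying these factors by $\phi_V(u)$ and completing the square in $u$ gives

$$g(u)=\int_{\Re^n}a(z)\,\phi_\Sigma(u-\mu_z)\,dz,\qquad \Sigma^{-1}=V^{-1}+\sigma^{-2}X^TX,$$

where $a(z)\ge0$ and $\mu_z$ do not depend on $u$. Since $\int a=\int g\le1$, we have $g(u)\le\phi_\Sigma(0)$ for every $u$. Equivalently,

$$\pi(\tau)\,w(\beta(u))\le\det(I+\sigma^{-2}V^{1/2}X^TXV^{1/2})^{1/2}\,e^{u^TV^{-1}u/2}.$$

By $0'$ and $(V)$, $\operatorname{tr}(XVX^T)\le nkB$. The arithmetic–geometric mean inequality for the eigenvalues then bounds the determinant by $(1+nB/\sigma^2)^k$. This proves (i).

For (ii), note that $\tilde\beta_\gamma^TV_\gamma^{-1}\tilde\beta_\gamma$ is $\chi^2_k$ under the prior given $\tau$, and that $Ee^{(1-\theta)\chi_k^2/2}=\theta^{-k/2}$. Writing $\tau_b$ for the model of $b$ and summing over admissible models, we get

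$$W(b)^\theta\int W^{1-\theta}d\pi\le(1+nB/\sigma^2)^{d/2}\,e^{\theta B|\tilde b|_2^2/2}\sum_\tau\Big\{\frac{\pi(\tau)}{\pi(\tau_b)}\Big\}^\theta\theta^{-k/2}.$$

The sum has at most $2K^{d-1}\le K^d$ terms. Each is at most $K^d\theta^{-d/2}$, because $1/K\le\lambda/(1-\lambda)\le1$. $\square$

PROOF OF PROPOSITION 2. Write $\varepsilon=\varepsilon_n$. The conditions give $1\prec v_n\prec n$ and, for all large $n$,

$$v_n+1\le d\le Mn\varepsilon^2/\log n,\qquad 1/K\le\lambda\le1/2,\qquad \max(\sigma,1/n)\le\varepsilon<1.$$

Take $\beta^*\in H_1$. Form $b$ by keeping $\beta_1^*$ and the $\lfloor v_n\rfloor$ components of $\tilde\beta^*$ of largest absolute value, and setting the rest to zero. Then $|b|_0\le d$, $|\tilde b|_2^2\le C^2n\varepsilon^2$ and $|b-\beta^*|_1\le C'\varepsilon$. Lemma 1, applied to the pairs $(\beta,\beta)$ and $(b,\beta^*)$, shows that for every $\beta$,

$$R(\beta)-R(\beta^*)\le\bar R(\beta)-\bar R(b)+LS(2+C')\varepsilon .$$

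Proposition 1 and Lemma 2, with $\theta=\varepsilon$, now give

$$\begin{aligned}
\log E_{\beta,D}\,e^{n\psi\varepsilon[R(\beta)-R(\beta^*)]}
&\le n\varepsilon^2\Big\{\psi LS(2+C')+\frac{\psi^2L^2+BC^2}{2}\Big\}\\
&\quad+\frac d2\log\frac{K^4(1+nB/\sigma^2)}{\varepsilon}.
\end{aligned}$$

The argument of the last logarithm is bounded by a power of $n$, so the last term is $O(d\log n)=O(n\varepsilon^2)$. The right-hand side does not depend on $\beta^*$. Taking the supremum over $\beta^*\in H_1$, we obtain, for some constant $c$,

$$E_{\beta,D}\,e^{n\psi\varepsilon[R-\inf R(H_1)-c\varepsilon]}\le1 .$$

Jensen's and Markov's inequalities yield (i) for $H_1$.

Each of the other sets $H$ lies in $H_1$ for large $n$. Indeed, its members have $|\tilde\beta|_\infty\le C\sqrt{\log n}$, which gives the first condition of $H_1$. The second holds by definition in case (a). In case (b), $T(v_n)\le e^{-C''\lfloor(\log n)^2\rfloor}\le n^{-1/2}$, and in case (c), $T(v_n)\le\lfloor v_n\rfloor^{-m}\le n^{-m/(2m+1)}$. In each case the final bound equals $\delta_n/(\log n)^2\le C'\delta_n/\log n$. Hence $\inf R(H)\ge\inf R(H_1)$, and (i) follows for $H$.

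In (ii) the two infima are equal. $\square$

This completes the proof of the main result. JT also give a version (their Proposition 4) for an arbitrary prior on a parameter space $\Omega_n\subset\Re^K$, general $R_n$ and $R$, and a comparison set $H_n\subset\Omega_n$. It needs only a different envelope. Its conditions are as follows.

- (Rs), (Rp). $R_n$ is an average of $n$ i.i.d. terms in $[0,Q]$, and $R$ is nonrandom with values in $[0,Q]$, for a constant $Q$.
- (C2L). There are constants $L',\eta_0>0$ such that $|R(\beta)-R(\beta')|\le L'|\beta-\beta'|_1$ whenever $|\beta-\beta'|_1\le\eta_0$.
- (L). For some $q'\ge0$ and all large $n$, with probability 1, $|R_n(\beta)-R_n(\beta')|\le n^{q'}|\beta-\beta'|_\infty$ for all $\beta,\beta'$.
- (B). $\sup_{\Omega_n}|\bar R-R|\prec\delta_n$.
- (C2b). For each small $\eta>0$ and all large $n$, every $\beta\in H_n$ satisfies $\pi[b:|b-\beta|_1<\eta\delta_n]\ge e^{-n\psi\delta_n}$.
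- (T1). For some $M>1$ and $u\ge0$, the set $\Theta_n=\{\beta\in\Omega_n:|\beta|_0\le d,\ |\beta|_\infty\le n^u\}$, where $d=\lfloor Mv_n\rfloor$, satisfies $\pi(\Theta_n^c)\prec e^{-c'n}$ for every $c'>0$.

PROPOSITION 3 (General prior). *Under these conditions, together with $1'$ and $3'$, we have $E_{\beta,D}R-\inf R(H_n)\le2\delta_n$ for all large $n$, and $P_{\beta,D}[R-\inf R(H_n)>3\delta_n]\to0$. Both statements are unchanged if a constant is added to $R$.*

JT have $6\delta_n$ in both places, and they also assume that $H_n$ is compact.

PROOF. Write $\varepsilon=\varepsilon_n$ and let $n$ be large. Partition $\Theta_n$ into cells according to the integer vector $(\lfloor n^{q'+1}\beta_j\rfloor)_1^K$. The number $N$ of cells is at most $\{K(2n^{u+q'+1}+3)\}^d$, so $\log N=O(n\varepsilon^2)$.

By (L), $n\psi R_n$ varies by at most $\psi$ on a cell $A$. Hence $1\ge\int_Aw\,d\pi\ge e^{-\psi}\pi(A)w(\beta)$ for $\beta\in A$; compare Maurer (2025). We may therefore take $W=e^\psi/\pi(A)$ on each cell $A$ and, by (Rs), $W=e^{n\psi Q}$ on $\Theta_n^c$. Since $W\ge1$, condition (T1) gives

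$$\int W^{1-\varepsilon}d\pi\le\int W\,d\pi\le e^\psi N+1 .$$

Take $\beta^*\in H_n$ and let $U=\{b\in\Omega_n:|b-\beta^*|_1<\eta\delta_n\}$, with a small fixed $\eta\le1/(2L')$. By (C2L), $R\le R(\beta^*)+\delta_n/2$ on $U$. By (C2b) and (T1), $\pi(U\cap\Theta_n)\ge e^{-n\psi\delta_n}/2$. Some cell carries at least a fraction $1/N$ of this mass, so some $b\in U$ has $W(b)\le2Ne^{\psi+n\psi\delta_n}$.

Apply Proposition 1 with this $b$, $L=Q$ and $\theta=\varepsilon$. Using (B) and $\varepsilon\prec\delta_n$, we find, uniformly in $\beta^*$,

$$\log E_{\beta,D}\,e^{n\psi\varepsilon[R(\beta)-R(\beta^*)]}\le n\psi\varepsilon\delta_n\{3/2+o(1)\}+O(n\varepsilon^2)\le2n\psi\varepsilon\delta_n .$$

Take the supremum over $\beta^*$ and apply Jensen's and Markov's inequalities, noting that $n\varepsilon\delta_n\to\infty$. $\square$

5.1. *Proof of the envelope inequality.* We use Hoeffding's lemma [Hoeffding (1963)]: a random variable $Y$ with values in $[-L,L]$ satisfies $Ee^{s(Y-EY)}\le e^{s^2L^2/2}$ for all real $s$.

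PROOF OF PROPOSITION 1. Fix $\beta$. Bound the first two factors in (1) by the envelope. Then apply Hoeffding's lemma, with $s=-\theta\psi$, to each of the $n$ independent terms of $R_n(\beta)-R_n(b)$. This gives

$$E_Dw(\beta)\le W(\beta)^{1-\theta}\,W(b)^\theta\,e^{-\theta n\psi[\bar R(\beta)-\bar R(b)]+n(\theta\psi L)^2/2}.$$

By Tonelli's theorem, $E_Dw$ is the marginal density of $\beta$ with respect to $\pi$ under $P_{\beta,D}$. Multiply by $e^{\theta n\psi[\bar R(\beta)-\bar R(b)]}$ and integrate with respect to $\pi$. $\square$

**6. Discussion.** The proof is short because one density bound is used twice. At the comparison rule $b$, it replaces the small-ball calculation of JT (their Lemmas 3 and 7). At the sampled rule $\beta$, it replaces their Lipschitz bound for $R_n$, their covering argument and their prior tail estimate [Lemmas 4(iii), 2 and 8]. Identity (1) takes the place of the separate numerator and denominator bounds in their Propositions 6 and 7.

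For the unsmoothed risk, JT (Section 8) suggest another route through Vapnik–Chervonenkis theory. That route still needs a uniform deviation theorem and a lower bound on prior mass. The proof of Proposition 2 needs neither, and Hoeffding's lemma is its only concentration result.

The explicit envelope depends on the normal prior and the probit smoothing. For a general prior a partition is still used, in Proposition 3, although uniform convergence is not. As in JT, the constants depend on the fixed $\psi$, and we make no claim about the limit $\psi\to\infty$.
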